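\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\EVB}{\mathrm{EVB}}
\newcommand{\PIV}{\mathrm{PIV}}
\newcommand{\EIV}{\mathrm{EIV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Bounds on the Value of Experience: A True-Return Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of an experience in reinforcement learning (RL) is the return that an agent gains by replaying it. Li, Lu and Miao bounded this value by the temporal-difference (TD) error, but only for an update of one table entry, and only after replacing the return by the agent's own estimate. We bound the true value. Our bound covers every update of the Q-function, including minibatches and gradient steps, in Q-learning, soft Q-learning and any other regularized variant. For each given update it equals the worst case over environments up to a universal constant, whenever the discount factor $\gamma$ is at least $1/2$ and there are three or more states. In tabular soft Q-learning it has a closed form, which shows when $|\TD|$, ``on-policyness'' times $|\TD|$, or their geometric mean is the correct scale. Under function approximation, the first-order term is controlled by the $\lceil(1-\gamma)^{-1/2}\rceil$ states whose action values change most, however many states the update affects.
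\end{abstract}

\section{Introduction}

An animal cannot rehearse everything that it remembers. \citet{mattar} proposed that the hippocampus selects memories by the reward that their replay is expected to bring, a product of the gain at a state and the future need for that state. RL agents face the same choice. Prioritized experience replay (PER) \citep{schaul} makes it by the magnitude of the TD error, $|\TD|$.

\citet{li} connected the two criteria. They defined three value metrics of an experience and bounded them by $\alpha|\TD|$ in Q-learning, where $\alpha$ is the step size. In soft Q-learning \citep{haarnoja} they obtained upper and lower bounds in which $|\TD|$ is multiplied by the probability of the replayed action. Their metrics are defined by the true value functions of the policies before and after the update, but their theorems substitute the agent's Q-table for these functions. Under function approximation they also substitute the target value for the result of the gradient step. The effect of the actual update on the actual return is therefore left open. \citet{liu} later derived replay weights from the true regret, by solving a relaxed problem whose error terms are small when the agent rarely returns to a state.

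The difference between the returns of two policies has been bounded in three main ways. The first uses total variation \citep{kakade,achiam}; for the related simulation lemma, \citet{lobel} found the optimal bound at a given radius. The second uses KL divergence, Hellinger distance or Fisher information, and can save the square root of the horizon \citep{yuan,foster}. \citet{trm} take the minimum of bounds of these two kinds for trust-region surrogates. The third uses likelihood ratios and pays for the number of states in place of the horizon, as in finite-memory testing \citep{hellman} and entrywise perturbation theory for Markov chains \citep{ocinneide}. For a given pair of policies, all three can be far from the worst case at once. Sharp answers for each given pair were recently obtained for a different quantity, the total variation between product measures \citep{avital,smirnov}. The midpoint score that we use, and the idea of describing a distance through a scalar equation in that score, appear in \citet{avital}. Our problem has an additional constraint: the environment decides which states are visited, and these states are its only memory.

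In this work we determine the worst-case true value of every update, up to a constant factor. We introduce a quantity $\Psi$, computed from the two policies and the discount factor, and prove an upper bound in terms of $\Psi$ and the TD errors (Theorem~\ref{thm:upper}). Up to a constant, it is at least as strong as each of the three kinds of bound, and it can improve on their minimum by the square root of the horizon. We then construct, for every update, an environment that attains it (Theorem~\ref{thm:lower}). Finally, we derive explicit forms for one experience, for a minibatch, and for a gradient step (Theorems~\ref{thm:one}, \ref{thm:batch} and~\ref{thm:fa}).

\section{Motivation}

\subsection{Regularized Q-Learning and Experience Replay}

Consider a Markov decision process (MDP) with finite sets $\cS$ and $\cA$ of states and actions, transition kernel $P$, expected rewards $r(s,a)\in\mathbb{R}$, and discount factor $\gamma\in(0,1)$. The horizon is $H=1/(1-\gamma)$. We write $Pg(s,a)=\sum_{s'}P(s'|s,a)g(s')$, and $\ip{\cdot}{\cdot}$ for the inner product over actions at one state.

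As in regularized MDPs \citep{geist}, fix a continuous bonus $h$ on action distributions. A table $Q$ defines
\[
V(s)=\max_{\sigma}\{\ip{\sigma}{Q(s,\cdot)}+h(\sigma)\},
\]
and its policy $\pi(\cdot|s)$ is a maximizer, chosen by a fixed rule from the row $Q(s,\cdot)$. Q-learning has $h=0$ and a deterministic greedy policy. Soft Q-learning has $h=\beta\mathcal{H}$, where $\mathcal{H}$ is the entropy and $\beta>0$, so that $\pi=\mathrm{softmax}(Q/\beta)$.

An \emph{update} replaces $Q$ by $Q'=Q+\Delta$, where $\Delta$ is arbitrary. The new value estimate and policy are $V'$ and $\pi'$. The \emph{tabular update} on an experience $e_k=(s_k,a_k,r_k,s_k')$ adds $\alpha\TD$ to $Q(s_k,a_k)$, where $\alpha>0$ and $\TD=r_k+\gamma V(s_k')-Q(s_k,a_k)$. The expected TD errors before the update, and their \emph{spread}, are
\[
\delta=r+\gamma PV-Q,\qquad \varepsilon=\max_{s,a}\delta(s,a)-\min_{s,a}\delta(s,a).
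\]

\subsection{True and Estimated Value Metrics of Experience}

The true value functions of a policy are
\[
v_\pi(s)=\E_\pi\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)+h(\pi(\cdot|s_t))\big)\,\Big|\,s_0=s\Big],\qquad q_\pi=r+\gamma Pv_\pi .
\]
Following \citet{li}, the expected value of backup, the evaluation improvement value and the policy improvement value at a state are
\[
\EVB=v_{\pi'}-v_\pi,\qquad \EIV=\ip{\pi}{q_{\pi'}-q_\pi},\qquad \PIV=\EVB-\EIV .
\]
Their theorems concern the estimates
\[
\widehat{\EVB}=V'-V,\qquad \widehat{\EIV}=\ip{\pi}{\Delta},\qquad \widehat{\PIV}=\widehat{\EVB}-\widehat{\EIV}.
\]

\subsection{Value Metrics in Terms of TD Errors}

Define the \emph{switching cost} $G=V-\ip{\pi'}{Q}-h(\pi')$, and let $G_{\max}=\max_sG(s)$. It is nonnegative and vanishes wherever $\pi'=\pi$. In soft Q-learning, $G=\beta\KL(\pi'\|\pi)$. Similarly, $\widehat{\PIV}=V'-\ip{\pi}{Q'}-h(\pi)\ge0$. The definitions give
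\[
\widehat{\EVB}=\ip{\pi}{\Delta}+\widehat{\PIV}=\ip{\pi'}{\Delta}-G .
\]
For a tabular update put $p=\pi(a_k|s_k)$ and $p'=\pi'(a_k|s_k)$. At $s_k$ we obtain
\begin{equation}\label{eq:est}
\widehat{\EIV}=p\,\alpha\TD\le\widehat{\EVB}\le p'\alpha\TD,\qquad \widehat{\PIV}+G=|p'-p|\,\alpha|\TD| .
\end{equation}
This contains Theorems 3.1, 4.1 and 4.2 of \citet{li}, and lowers their coefficient for $\widehat{\PIV}$ to $|p'-p|$.

The true metrics also depend on the environment. For a policy $\sigma$, let $J_\sigma[f](s)=\E_\sigma[\sum_t\gamma^tf(s_t,a_t)\mid s_0=s]$. Substitute $r=\delta+Q-\gamma PV$ into the definition of the value. The terms in $V$ telescope, as in reward shaping \citep{ng}, and leave $v_\pi=V+J_\pi[\delta]$ and $v_{\pi'}=V+J_{\pi'}[\delta-G]$. Hence
\begin{equation}\label{eq:shape}
\EVB=J_{\pi'}[\delta]-J_\pi[\delta]-J_{\pi'}[G].
\end{equation}
Every kernel $P$ is compatible with every table $\delta$, since we can define the rewards by $r=\delta+Q-\gamma PV$.

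\subsection{A Motivating Example}

Let $\top$ and $\bot$ be absorbing states that pay $1$ and $0$ per step. From a third state $s$, east leads to $\top$ with reward $u\in(0,1)$, and west leads to $\bot$ with reward $0$. Start Q-learning from $Q=0$, breaking ties toward west. The experience of going east has $\TD=u$, and replaying it gives $\EVB(s)=u+\gamma H$. As $u$ is arbitrary, no multiple of $|\TD|$ bounds the true value. The TD errors elsewhere must enter, and they will do so through $\varepsilon$.

Now place $2j-1$ cells in a corridor between $\bot$ and $\top$, and let a soft agent go east or west with equal probability. Suppose that one replay at each cell raises the log-odds of east by a small amount $d$. From the middle, the probability of ending in $\top$ rises from $1/2$ to $1/(1+e^{-jd})\approx1/2+jd/4$, so the effects of the replays add up. But the walk takes about $j^2$ steps, and discounting removes the benefit once $j$ is much larger than $\sqrt H$. A sharp bound has to account for both the number of changed states and the time available to visit them.

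\section{Upper and Lower Bounds of True Value Metrics of Experience}

Define the midpoint policy and the midpoint score by
\[
\mu=\frac{\pi+\pi'}{2},\qquad \ell=\frac{\pi'-\pi}{\pi'+\pi}\in[-1,1],
\]
with $\ell=0$ where $\mu=0$. Thus $\pi'=\mu(1+\ell)$, $\pi=\mu(1-\ell)$, and $\E_\mu\ell=0$ at each state. Let $\varphi(x)=\min\{x^2,x\}$ for $x\ge0$, and put
\[
M_s(t,\lambda)=\sum_a\mu(a|s)\,\varphi\!\left(\frac{|\ell(s,a)|}{\lambda}\right)\1\{|\ell(s,a)|>t\}.
\]
Let $\Psi$ be the infimum of the numbers $\lambda>0$ for which there are thresholds $t_s\ge0$ with
\begin{equation}\label{eq:psi}
\sum_st_s\le\lambda\qquad\text{and}\qquad H\,M_s(t_s,\lambda)\le1\ \text{ for every }s.
\end{equation}
Scores below the threshold are charged once per state, and scores above it are charged once per visit.

The function $M_s(\cdot,\lambda)$ is a nonincreasing, right-continuous step function that vanishes for $t\ge1$. So there is a least threshold $t_s(\lambda)\ge0$ satisfying the second condition, and it is nonincreasing in $\lambda$. One can therefore compute $\Psi$ by bisection on the condition $\sum_st_s(\lambda)\le\lambda$.

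The need of \citet{mattar} can also be used when it is known. For an initial state $s_0$, let $N(s)=\sum_t\gamma^t\Pr_\pi(s_t=s)$. Define $\Psi_N$ like $\Psi$, with the second condition in \eqref{eq:psi} replaced by $\sum_sN(s)M_s(t_s,\lambda)\le1$. Since $\sum_sN(s)=H$, we have $\Psi_N\le\Psi$.

\begin{theorem}\label{thm:upper}
For every MDP, every update and every initial state $s_0$,
\begin{equation}\label{eq:need}
\big|\EVB(s_0)+J_{\pi'}[G](s_0)\big|\le\varepsilon H\min\{1,10\Psi_N\}.
\end{equation}
Consequently, with
\[
U=H\big(\varepsilon\min\{1,10\Psi\}+G_{\max}\big),
\]
the true value metrics satisfy $|\EVB|\le U$, $|\EIV|\le\gamma U$ and $|\PIV|\le(1+\gamma)U$ at every state.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $|\cS|\ge3$, and fix $\gamma$, $h$ and any two tables $Q,Q'$.
\begin{enumerate}
\item[(a)] For every $\varepsilon\ge0$, the supremum of $\max_s|\EVB(s)|$ over the MDPs in which the spread is at most $\varepsilon$ lies between $\gamma U/1000$ and $U$.
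\item[(b)] Suppose that $\pi'=\pi$ at two states $\top$ and $\bot$. Fix any table $\delta$, with spread $\varepsilon$, and let $\eta=|\ip{\pi}{\delta}(\top)-\ip{\pi}{\delta}(\bot)|$. The supremum over the MDPs whose expected TD errors are exactly $\delta$ is at least $\gamma\eta H\min\{1,\Psi\}/30$. If $\eta=\varepsilon$, it is at least $\gamma U/1000$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (a) holds for each update separately. So for $\gamma\ge1/2$, no bound computed from $Q$, $Q'$, $\gamma$ and $\varepsilon$ beats $U$ by more than a universal factor on any update. Under the condition of part (b), even the full table of expected TD errors does not help. Both parts remain true if the MDP must give positive probability to every transition in a finite replay buffer.

We now compare with the three kinds of bound in the introduction. Take $t_s=0$ and use $\varphi(x)\le x$ or $\varphi(x)\le x^2$, or take $t_s=\max_a|\ell(s,a)|$. This gives
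\begin{equation}\label{eq:three}
\Psi\le\min\Big\{H\max_s\E_\mu|\ell|,\ \ \sqrt{H\max_s\E_\mu\ell^2},\ \ \sum_s\max_a|\ell(s,a)|\Big\}.
\end{equation}
The same holds for $\Psi_N$ with $\sum_sN(s)$ in place of $H\max_s$. Here $\E_\mu|\ell|$ is the total variation distance between the policies at a state, and $\E_\mu\ell^2\le\sum_a(\sqrt{\pi'}-\sqrt\pi)^2\le\KL(\pi\|\pi')$. The gap in \eqref{eq:three} can be large. Take two actions and uniform $\mu$, with $|\ell|=H^{-3/2}$ at one state and $|\ell|=H^{-2}$ at $\lceil H\rceil$ others. All three terms are at least $1/H$. Yet $\Psi\le H^{-3/2}$, as we see by spending the whole threshold budget on the first state.

In Q-learning, $\Psi=0$ if no greedy action changes, and then all true metrics vanish. Otherwise $\Psi\ge1$, and for a tabular update \eqref{eq:est} gives $|\EVB|\le H(\varepsilon+\alpha|\TD|)$. This is a Bellman residual bound of the kind proved by \citet{williams}. Theorem~\ref{thm:lower} shows that a term of order $\gamma\varepsilon H$ is necessary for every change of the greedy action, however small the TD error that caused it.

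\section{Explicit Bounds in Maximum-Entropy RL}

A soft policy responds continuously to an update, so the TD errors of the replayed experiences do control the true value.

\subsection{Bounds for One Experience}

For one experience, a direct argument gives better constants.

\begin{theorem}\label{thm:one}
Consider a tabular update on $e_k$ in soft Q-learning, and let $d=\alpha|\TD|/\beta$. At $s_k$,
\begin{equation}\label{eq:one}
|\PIV|+|\EIV|=|\EVB|\le\varepsilon H\min\{\tanh(d/4),\,H|p'-p|\}+H|p'-p|\,\alpha|\TD| .
\end{equation}
If $p'=1-p$, then in the setting of Theorem~\ref{thm:lower}(b) some MDP has $|\EVB(s_k)|\ge\gamma\eta H\tanh(d/4)$. If the rewards lie in $[0,1]$, then for every table $Q$,
\begin{equation}\label{eq:own}
|\EVB(s_k)|\le\frac H4\Big(\frac1\beta+5\log|\cA|\Big)\alpha|\TD| .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

Thus the coefficient of $\tanh(d/4)$ is optimal up to the factor $\gamma$. To compare with \citet{li}, let $\rho^{\max}=\max\{p,p'\}$. Since $|\log p'-\log p|\le d$, we have $|p'-p|\le\rho^{\max}d$, and \eqref{eq:one} implies
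\[
|\EVB(s_k)|\le\frac{H^2\varepsilon+H\alpha|\TD|}{\beta}\cdot\rho^{\max}\alpha|\TD| .
\]
The second factor is their bound on the estimated metrics. It therefore holds for the true metrics once the first factor is at most $1$, and it becomes arbitrarily loose as $\varepsilon$ and $\alpha|\TD|$ tend to zero.

\subsection{Bounds for a Minibatch of Experiences}

Apply tabular soft updates to $m$ experiences with distinct states and nonzero errors $\TD_k$. Let $p_k$ and $p_k'$ be the probabilities of $a_k$ at $s_k$ before and after, and set
\[
d_k=\frac{\alpha|\TD_k|}{\beta},\qquad
\rho_k=\min\Big\{\frac{p_k+p_k'}2,\,1-\frac{p_k+p_k'}2\Big\},\qquad
z_k=\frac{|p_k'-p_k|}{2\rho_k}.
\]
Give $e_k$ the priority
\[
\kappa_k=z_k\min\{H\rho_k,\sqrt{H\rho_k}\},
\]
and order the batch so that $\kappa_1\ge\dots\ge\kappa_m$.

\begin{theorem}\label{thm:batch}
We have $\tanh(d_k/4)\le z_k\le\tanh(d_k/2)$ for each $k$, and $K\le\Psi\le2K$, where
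\[
K=\max_{1\le j\le m}\min\{\kappa_j,\ z_1+\dots+z_j\}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:batch}.
\end{proof}

Suppose that the experiences share the same $\rho$ and the same $|\TD|\le\beta/\alpha$. Up to universal constants,
\[
\Psi\asymp\frac{\alpha}{\beta}\times
\begin{cases}
H\rho\,|\TD| & \text{if }H\rho\le1,\\
\sqrt{H\rho}\,|\TD| & \text{if }1\le H\rho\le m^2,\\
m\,|\TD| & \text{if }H\rho\ge m^2.
\end{cases}
\]
For rare actions, this is the product of on-policyness and $|\TD|$ proposed by \citet{li}. For small batches and long horizons, on-policyness drops out and the priority of PER remains. Between these cases the correct weight is $\sqrt\rho$. An action that is almost certain counts as little as one that is almost never taken.

\section{Extension to Function Approximation Methods}

For a parameterized Q-function, let $\Delta=Q(\cdot,\cdot;\theta')-Q(\cdot,\cdot;\theta)$ be the change that the optimizer actually makes. Theorems~\ref{thm:upper} and~\ref{thm:lower} apply to it without any change in the definitions. Because such a step can alter every state, it is useful to have a bound that needs only the size of the change at each state. In soft Q-learning, put
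\[
d_s=\frac1\beta\Big(\max_a\Delta(s,a)-\min_a\Delta(s,a)\Big).
\]
Let $L$ be the sum of the $\lceil\sqrt H\rceil$ largest numbers $d_s$, or of all of them if there are fewer.

\begin{theorem}\label{thm:fa}
Every update in soft Q-learning has $\Psi\le L/2$, and at every state
\[
|\EVB|\le H\Big(\varepsilon\min\{1,5L\}+\frac\beta8\max_sd_s^2\Big).
\]
Conversely, for any numbers $d_s\in[0,1]$ there is an update with two actions that has these $d_s$ and satisfies $\Psi\ge L/40$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:fa}.
\end{proof}

For a linear model with features $\mathbf{x}(s,a)$, a gradient step on $e_k$ has $\Delta(s,a)=\alpha\TD\;\mathbf{x}(s,a)\cdot\mathbf{x}(s_k,a_k)$. Then $L$ is $\alpha|\TD|/\beta$ times a coefficient that depends only on the features and the horizon. So $|\TD|$ still controls the true value, and generalization enters through the $\lceil\sqrt H\rceil$ states that it affects most.

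\section{Discussion}

We have carried the bounds of \citet{li} from estimated to true values, and from one table entry to arbitrary updates. The bound on $|\EVB|$ is attained, up to a constant, for every update. It also places $|\TD|$ and its on-policy weighting within one formula, with the horizon and the batch size deciding which of them applies.

The results have limits. They describe the largest possible effect of an update, which may be a gain or a loss, and they do not show that sampling by $\kappa_k$ speeds up learning. We have not run experiments. The spread $\varepsilon$ involves all state-action pairs and would have to be estimated, although it is common to all candidate updates. The constants are not optimized, and our lower bound concerns $\Psi$ rather than $\Psi_N$. Whether $\Psi_N$ is sharp for every prescribed need remains open.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

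The proof combines the performance difference identity \citep{kakade} with two estimates. One is a total variance bound in the spirit of \citet{azar}. The other bounds the total fluctuation at one state, and is a discrete form of Tanaka's local time argument. We derive all three below.

If $\varepsilon=0$, then \eqref{eq:need} follows from \eqref{eq:shape}. Otherwise let $f=(\delta-\min\delta)/\varepsilon\in[0,1]$. By \eqref{eq:shape}, we must show that
\begin{equation}\label{eq:goal}
(1-\gamma)\,\big|J_{\pi'}[f](s_0)-J_\pi[f](s_0)\big|\le\min\{1,10\Psi_N\}.
\end{equation}
The bound $1$ is immediate, so assume $\Psi_N<1/10$.

\paragraph{Performance difference.}
Put
\[
W=(1-\gamma)J_{\pi'}[f],\qquad Z=(1-\gamma)f+\gamma PW,\qquad c=\ip{\pi}{Z}.
\]
These functions take values in $[0,1]$, and $W=\ip{\pi'}{Z}$. Let
\[
b=W-c=2\,\E_\mu[\ell\,(Z-c)],\qquad B=\sum_sN(s)|b(s)|.
\]
For every function $g$ on states, the definition of $N$ gives
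\begin{equation}\label{eq:flow}
\gamma\sum_sN(s)\ip{\pi}{Pg}(s)=\sum_sN(s)g(s)-g(s_0).
\end{equation}
Taking $g=W$ yields $W(s_0)-(1-\gamma)J_\pi[f](s_0)=\sum_sN(s)b(s)$. So the left side of \eqref{eq:goal} is at most $B$.

\paragraph{Two fluctuation bounds.}
Let $F:[0,1]\to[0,C]$ be convex and $1$-Lipschitz. Convexity gives $F(Z)\le(1-\gamma)C+\gamma P(F\circ W)$. Sum this with weights $N(s)\pi(a|s)$, apply \eqref{eq:flow} to $F\circ W$, and use $F(W)\le F(c)+|b|$. We get
\[
\sum_sN(s)\big[\E_\pi F(Z(s,\cdot))-F(c(s))\big]\le C+B.
\]
Every summand is nonnegative by Jensen's inequality. Fix a state $s$, choose $F(x)=|x-c(s)|$, and keep only the summand for $s$. Then
\begin{equation}\label{eq:local}
N(s)\,\E_\pi|Z(s,\cdot)-c(s)|\le1+B.
\end{equation}
Choosing $F(x)=(x-1/2)^2$ gives
\begin{equation}\label{eq:var}
\sum_sN(s)\,\E_\pi(Z(s,\cdot)-c(s))^2\le\tfrac14+B\le(\tfrac12+B)^2.
\end{equation}

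\paragraph{Splitting the scores.}
Take $\lambda\le1/10$ and thresholds with $\sum_st_s\le\lambda$ and $\sum_sN(s)M_s(t_s,\lambda)\le1$. In particular $t_s\le\lambda$. We have
\[
B/2\le\sum_sN(s)\,\E_\mu\big[|\ell|\,|Z-c|\big],
\]
and $\mu\le\pi/(1-\lambda)$ wherever $|\ell|\le\lambda$. Split the state-action pairs into three sets.
\begin{itemize}
\item The pairs with $|\ell|\le t_s$ contribute at most $\lambda(1+B)/(1-\lambda)$, by \eqref{eq:local}.
\item On the pairs with $t_s<|\ell|\le\lambda$, the sum of $N\mu\ell^2$ is at most $\lambda^2$. By Cauchy--Schwarz and \eqref{eq:var}, they contribute at most $\lambda(\frac12+B)/\sqrt{1-\lambda}$.
\item On the pairs with $|\ell|>\lambda$, the sum of $N\mu|\ell|$ is at most $\lambda$. Since $|Z-c|\le1$, they contribute at most $\lambda$.
\end{itemize}
Adding these gives $(1-\lambda)B\le\lambda(5+4B)$. Hence $B\le5\lambda/(1-5\lambda)\le10\lambda$. Letting $\lambda$ decrease to $\Psi_N$ proves \eqref{eq:goal}, and with it \eqref{eq:need}.

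Finally, $\Psi_N\le\Psi$ and $0\le J_{\pi'}[G]\le HG_{\max}$ give $|\EVB|\le U$. The other two bounds follow from $\EIV=\gamma\ip{\pi}{P\,\EVB}$ and $\PIV=\EVB-\EIV$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We build an environment that runs a sequential test between the two policies \citep{wald}, storing its statistic in the current state as a finite-memory test does \citep{hellman}. The pair of action distributions differs from state to state, and the thresholds $t_s(\lambda)$ determine how far apart to place the states.

For $D\subseteq\cS$, let $\Psi(D)$ be defined by \eqref{eq:psi} using only the states in $D$.

\begin{lemma}\label{lem:corridor}
Let $\top\ne\bot$ be states, $D=\cS\setminus\{\top,\bot\}$, and $\chi=\1_\top-\1_\bot$. If $0<\lambda<\min\{1,\Psi(D)\}$, there are a kernel in which $\top$ and $\bot$ are absorbing, and a state $s_0\in D$, such that
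\[
J_{\pi'}[\chi](s_0)-J_\pi[\chi](s_0)\ge\gamma H\lambda/15 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: truncated scores.}
Write $t_s=t_s(\lambda)$ and $I=\{s\in D:t_s>0\}$. Since $\lambda<\Psi(D)$, we have $\sum_{s\in I}t_s>\lambda$. For $s\in I$ define
\begin{align*}
w_s&=t_s\Big/\sum_{j\in I}t_j\ \le\ t_s/\lambda,\\
\zeta_s(a)&=\operatorname{sign}(\ell(s,a))\,\min\{|\ell(s,a)|/\lambda,1\}\,\1\{|\ell(s,a)|\ge t_s\},\\
m_s&=\E_\mu\big[\varphi(|\ell|/\lambda)\,\1\{|\ell|\ge t_s\}\big].
\end{align*}
For $t$ slightly below $t_s$ we have $M_s(t,\lambda)=m_s$, so the minimality of $t_s$ gives $m_s>1/H$. Comparing the integrands action by action gives
\begin{equation}\label{eq:zeta}
\E_\mu[\ell\zeta_s]=\lambda m_s,\qquad \E_\mu\zeta_s^2\le m_s,\qquad w_s\E_\mu|\zeta_s|\le m_s .
\end{equation}

\emph{Step 2: a walk on the line.}
Partition $[-\frac12,\frac12]$ into intervals of lengths $w_s$, $s\in I$, and let $x_s$ be their midpoints. The grid consists of these \emph{inner points} and two absorbing \emph{ends} $\pm\frac52$. From $x_s$, action $a$ moves the walk to
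\[
x_s+\zeta_s(a)-\E_\pi\zeta_s\in[-\tfrac52,\tfrac52].
\]
If this is not a grid point, it is rounded at random to one of the two neighboring grid points, preserving its mean. Call the resulting walk $X_t$. Write $\E$ and $\E'$ for expectations when the actions follow $\pi$ and $\pi'$. Under $\pi$ the walk is a martingale. Under $\pi'$ its drift at $x_s$ is $\ip{\pi'-\pi}{\zeta_s}=2\lambda m_s$.

\emph{Step 3: a potential that rounding preserves.}
Let $\Phi(x)=\sum_{j\in I}w_j|x-x_j|$. It is convex and $1$-Lipschitz. It is affine between neighboring grid points, so rounding does not change its expectation. Since $\sum_jw_jx_j=0$, we have $\Phi(\pm\frac52)=\frac52$ and $\Phi(\pm\frac12)=\frac12$. Thus $\Phi\le\frac12$ at the inner points. Start the walk at an inner point $x_{s_0}$ where $\Phi$ is least. Then $\Phi-\Phi(x_{s_0})$ is nonnegative on the grid and at least $2$ at the ends.

With $g_s=\sum_{j\ne s}w_j\operatorname{sign}(x_s-x_j)$, we claim that for all real $y$,
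\begin{equation}\label{eq:taylor}
\Phi(x_s+y)\le\Phi(x_s)+g_sy+w_s|y|+y^2 .
\end{equation}
For $y\ge0$,
\[
\Phi(x_s+y)-\Phi(x_s)-g_sy-w_sy=2\sum_{j:\,x_j>x_s}w_j(x_s+y-x_j)_+\le2\int_{x_s}^\infty(x_s+y-u)_+\,du=y^2,
\]
by Jensen's inequality on each interval of the partition. The case $y<0$ is symmetric.

Under $\pi'$, the step from $x_s$ before rounding is $\xi+2\lambda m_s$, where $\xi=\zeta_s-\E_{\pi'}\zeta_s$ has mean zero. From $\pi'\le2\mu$ and \eqref{eq:zeta} we get $w_s\E_{\pi'}|\xi|\le4m_s$ and $\E_{\pi'}\xi^2\le2m_s$. The Lipschitz property and \eqref{eq:taylor} now give
\begin{equation}\label{eq:drift}
\E'[\Phi(X_{t+1})-\Phi(X_t)\mid X_t=x_s]\le2\lambda m_s+4m_s+2m_s\le8m_s .
\end{equation}

\emph{Step 4: the total drift.}
Let $n\ge1$ be an independent random time with $\Pr(n>t)=\gamma^{2t}$ for integers $t\ge0$. Put $m(x_s)=m_s$ and $m(\pm\frac52)=0$, and let
\[
\Omega=\sum_{t\ge0}\gamma^{2t}\,\E'm(X_t).
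\]
Summing the drifts gives $\E'X_n-\E X_n=2\lambda\Omega$. Let $\omega$ be the probability under $\pi'$ that $X_n$ is an end. Summing \eqref{eq:drift} gives
\[
2\omega\le\E'\Phi(X_n)-\Phi(x_{s_0})\le8\Omega .
\]
On the other hand, $m_s>1/H$ and $\Pr(n-1=t)=(1-\gamma^2)\gamma^{2t}$. Since the ends are absorbing,
\[
\Omega\ge\frac{\E'\1\{X_{n-1}\text{ is inner}\}}{H(1-\gamma^2)}\ge\frac{1-\omega}2 .
\]
Therefore $1=\omega+(1-\omega)\le6\Omega$, and
\begin{equation}\label{eq:gap}
\E'X_n-\E X_n\ge\lambda/3 .
\end{equation}

\emph{Step 5: the kernel.}
To \emph{exit with bias} $y\in[-1,1]$ means to move to $\top$ with probability $(1+y)/2$, and to $\bot$ otherwise. Let $y(x)=2x/5$. Make all states outside $I$ absorbing. At $s\in I$ with action $a$, draw the next grid point $X$ as in Step 2.
\begin{itemize}
\item If $X$ is an end, exit with bias $y(X)/(1+\gamma)$.
\item If $X=x_j$, move to state $j$ with probability $\gamma$, and otherwise exit with bias $y(X)$.
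\end{itemize}
For either policy $\sigma$, the function $Y(x_s)=(1-\gamma)J_\sigma[\chi](s)$ is the unique solution of
\[
Y(x_s)=\gamma\,\E_\sigma\Big[\1\{X\text{ is an end}\}\frac{y(X)}{1+\gamma}+\1\{X\text{ is inner}\}\big((1-\gamma)y(X)+\gamma Y(X)\big)\Big].
\]
Since $n$ is geometric, $\tilde Y(x_s)=\E_\sigma[y(X_n)\mid X_0=x_s]$ satisfies
\[
\tilde Y(x_s)=\E_\sigma\Big[\1\{X\text{ is an end}\}\,y(X)+\1\{X\text{ is inner}\}\big((1-\gamma^2)y(X)+\gamma^2\tilde Y(X)\big)\Big].
\]
Comparing the equations shows that $Y=\frac{\gamma}{1+\gamma}\tilde Y$. By \eqref{eq:gap},
\[
J_{\pi'}[\chi](s_0)-J_\pi[\chi](s_0)\ge H\cdot\frac{\gamma}{1+\gamma}\cdot\frac25\cdot\frac\lambda3\ge\frac{\gamma H\lambda}{15}.\qedhere
\]
\end{proof}

We now prove the theorem. Write $\psi=\min\{1,10\Psi\}$, and let $R$ be the supremum in the part under consideration. If $\Psi=0$, the bounds below that involve $\Psi$ or $\psi$ need no construction.

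\paragraph{Part (a).}
Theorem~\ref{thm:upper} gives $R\le U$. Since $M_s(t,\lambda)$ is nonincreasing in $\lambda$, adding threshold budgets shows that $\Psi(D\cup D')\le\Psi(D)+\Psi(D')$. Choose three states. The three sets obtained from $\cS$ by deleting two of them cover $\cS$. So one such set $D$ has $\Psi(D)\ge\Psi/3$, and then $\min\{1,\Psi(D)\}\ge\psi/30$.

Apply Lemma~\ref{lem:corridor} to this set, and choose rewards so that $\delta=-\varepsilon\chi/2$. By \eqref{eq:shape} and $G\ge0$, we have $\EVB(s_0)\le-\gamma\varepsilon H\lambda/30$. Letting $\lambda$ increase to $\min\{1,\Psi(D)\}$ gives $R\ge\gamma\varepsilon H\psi/900$.

Next make every state absorbing and take $\delta=0$. Then $\EVB=-HG$, so $R\ge HG_{\max}$. Together these give $U\le901R/\gamma$.

\paragraph{Part (b).}
Here $\ell=0$ at $\top$ and $\bot$, so $\Psi(D)=\Psi$ for $D=\cS\setminus\{\top,\bot\}$. Take the kernel of Lemma~\ref{lem:corridor}, and a second kernel in which the exits to $\top$ and $\bot$ are exchanged. In each, choose rewards so that the expected TD errors equal $\delta$.

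Under either policy, the time spent in $D$ contributes equally to \eqref{eq:shape} in the two MDPs. At $\top$ and $\bot$ the policies agree and $G=0$. So the two values of $\EVB(s_0)$ differ in magnitude by
\begin{equation}\label{eq:swap}
\eta\,\big|J_{\pi'}[\chi](s_0)-J_\pi[\chi](s_0)\big|,
\end{equation}
computed in the first kernel. One of them therefore has magnitude at least $\gamma\eta H\lambda/30$. Letting $\lambda$ increase to $\min\{1,\Psi\}$ proves the first claim.

If $\eta=\varepsilon$, this gives $\varepsilon H\psi\le300R/\gamma$. When every state is absorbing, $J_{\pi'}[G]=HG$, and \eqref{eq:need} gives $HG_{\max}\le R+\varepsilon H\psi$. Hence $U\le601R/\gamma$.

\paragraph{Stored transitions.}
Given a finite replay buffer, mix each stored outcome $(r_k,s_k')$ into the law at $(s_k,a_k)$ with a small positive probability. Adjust the reward of the remaining outcomes so that $\delta$ is unchanged. The right side of \eqref{eq:shape} is continuous in the kernel, so the suprema in (a) and (b) are unchanged. \hfill$\square$

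\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

The policies agree away from $s_k$. Thus $\EVB(s)=\E[\gamma^{\tau_0}\mid s_0=s]\,\EVB(s_k)$, where $\tau_0\ge0$ is the first time at $s_k$ and $\gamma^\infty=0$. Since $\EIV=\gamma\ip{\pi}{P\,\EVB}$, we get $\EIV(s_k)=\vartheta\,\EVB(s_k)$ for some $\vartheta\in[0,\gamma]$. This proves the equality in \eqref{eq:one}.

We next show that for every $f$ with values in $[0,1]$,
\begin{equation}\label{eq:renew}
\big|J_{\pi'}[f](s_k)-J_\pi[f](s_k)\big|\le H\min\{\tanh(d/4),\,H|p'-p|\}.
\end{equation}
Start at $s_k$ and let $\tau\ge1$ be the first return time. Use the index $i=1$ for conditioning on the first action being $a_k$, and $i=0$ for conditioning on its being another action. The update preserves the relative probabilities of the other actions. So the conditional law of the excursion is the same under both policies. Define
\[
T_i=\E_i\sum_{t<\tau}\gamma^t\in[1,H],\qquad u_i=\frac1{T_i}\,\E_i\sum_{t<\tau}\gamma^tf(s_t,a_t)\in[0,1].
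\]
Since $\E_i\gamma^\tau=1-T_i/H$, the Markov property at time $\tau$ gives
\[
J_\pi[f](s_k)=H\,\frac{pT_1u_1+(1-p)T_0u_0}{pT_1+(1-p)T_0}=H\big(u_0+(u_1-u_0)\,\Gamma(p)\big),\qquad \Gamma(x)=\frac{\nu x}{\nu x+1-x},
\]
where $\nu=T_1/T_0\in[1/H,H]$. The same formula holds for $\pi'$ with $p'$ in place of $p$.

The derivative of $\Gamma$ on $[0,1]$ is at most $\max\{\nu,1/\nu\}\le H$. Also, $\Gamma$ adds $\log\nu$ to the log-odds, and the log-odds of $p$ and $p'$ differ by $d$. Two probabilities with log-odds $x\pm d/2$ differ by
\[
\frac{\sinh(d/2)}{\cosh x+\cosh(d/2)}\le\tanh(d/4).
\]
This proves \eqref{eq:renew}. Rescaling it, and using \eqref{eq:shape} and \eqref{eq:est}, gives the inequality in \eqref{eq:one}.

If $p'=1-p$, then $|p'-p|=\tanh(d/4)$. The case $d=0$ is trivial, and otherwise $s_k\notin\{\top,\bot\}$. Make $\top$ and $\bot$ absorbing, and at $s_k$ send $a_k$ to $\top$ and all other actions to $\bot$. Then $J_{\pi'}[\chi](s_k)-J_\pi[\chi](s_k)=2\gamma H(p'-p)$. By the exchange argument leading to \eqref{eq:swap}, this MDP or its mirror image has $|\EVB(s_k)|\ge\gamma\eta H\tanh(d/4)$.

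For \eqref{eq:own}, let $f=r+\beta\mathcal{H}(\pi)$, which lies in $[0,1+\beta\log|\cA|]$. Then
\[
\EVB=J_{\pi'}[f]-J_\pi[f]+\beta J_{\pi'}[\mathcal{H}(\pi')-\mathcal{H}(\pi)].
\]
By \eqref{eq:renew}, the first difference at $s_k$ has magnitude at most $H(1+\beta\log|\cA|)d/4$. The derivative of the entropy of a softmax distribution $\sigma$ in the logit of $a_k$ is $-\sigma(a_k)\log\sigma(a_k)-\sigma(a_k)\mathcal{H}(\sigma)$. This is a difference of two numbers in $[0,\log|\cA|]$. So the last term has magnitude at most $\beta Hd\log|\cA|$. Adding the two bounds and using $\beta d=\alpha|\TD|$ proves \eqref{eq:own}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:batch}}\label{app:batch}

At $s_k$ the score takes two values of opposite sign. It is $\ell_1=(p_k'-p_k)/(p_k+p_k')$ on $a_k$, and $\ell_0=(p_k-p_k')/(2-p_k-p_k')$ on all other actions. The larger magnitude is $z_k$. The log-odds of $a_k$ change in magnitude by
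\[
d_k=2\operatorname{artanh}|\ell_1|+2\operatorname{artanh}|\ell_0| .
\]
Hence $2\operatorname{artanh}z_k\le d_k\le4\operatorname{artanh}z_k$, which is the first claim.

Under $\mu$, the magnitude $|\ell|$ equals $z_k$ on a set of mass $\rho_k$, and equals $z_k\rho_k/(1-\rho_k)$ on the rest. Since $\varphi(cx)\le c\,\varphi(x)$ for $c\in[0,1]$,
\[
\rho_k\varphi(z_k/\lambda)\le M_{s_k}(t,\lambda)\le2\rho_k\varphi(z_k/\lambda)\qquad\text{for }0\le t<z_k,
\]
while $M_{s_k}(z_k,\lambda)=0$. The priority satisfies $H\rho_k\varphi(z_k/\kappa_k)=1$. It follows that $t_{s_k}(\lambda)\le z_k$ for all $\lambda$, and that
\[
t_{s_k}(\lambda)=z_k\ \text{ if }\lambda<\kappa_k,\qquad t_{s_k}(\lambda)=0\ \text{ if }\lambda\ge2\kappa_k .
\]
States outside the batch have threshold zero.

If $\lambda<K$, some $j$ has $\kappa_j>\lambda$ and $z_1+\dots+z_j>\lambda$. Then $\sum_st_s(\lambda)>\lambda$. This shows $\Psi\ge K$.

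For the other direction, let $j$ be the number of priorities that exceed $K$. The definition of $K$ forces $z_1+\dots+z_j\le K$. At $\lambda=2K$ only these $j$ states can have positive thresholds, so $\sum_st_s(2K)\le K$. This shows $\Psi\le2K$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:fa}}\label{app:fa}

Let $n=\lceil\sqrt H\rceil$. We may assume $L>0$. Since $\pi'=\pi e^{\Delta/\beta}/\E_\pi e^{\Delta/\beta}$, we have $|\log(\pi'/\pi)|\le d_s$ at state $s$. Hence $|\ell|\le\tanh(d_s/2)\le d_s/2$.

Take $\lambda=L/2$. Put $t_s=d_s/2$ on the states counted in $L$, where $M_s(t_s,\lambda)=0$ as a result, and put $t_s=0$ elsewhere. Every other state has $d_s\le L/n$, so $M_s(0,\lambda)\le\varphi(1/n)\le1/H$. Thus \eqref{eq:psi} holds and $\Psi\le L/2$.

Hoeffding's lemma states that $\log\E e^{Y-\E Y}\le d^2/8$ when $Y$ lies in an interval of length $d$. It gives
\[
G(s)=\beta\KL(\pi'\|\pi)=\beta\log\E_{\pi'}e^{-(\Delta-\E_{\pi'}\Delta)/\beta}\le\beta d_s^2/8 .
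\]
The bound on $|\EVB|$ now follows from Theorem~\ref{thm:upper}.

For the converse, use two actions, and at each state raise one table entry so that its log-odds move from $-d_s/2$ to $d_s/2$. Theorem~\ref{thm:batch} applies to the states with $d_s>0$, with
\[
\rho_s=\tfrac12,\qquad z_s=\tanh(d_s/4)\ge d_s/5,\qquad \kappa_s=z_s\min\{H/2,\sqrt{H/2}\}\ge z_s\sqrt H/2 .
\]
Order these states by decreasing $z_s$, and let $\Sigma\ge L/5$ be the sum of the first $n$ values, padding with zeros if necessary. Let $j\le n$ be the last index with $z_j\ge\Sigma/(2n)$. It exists because $z_1\ge\Sigma/n$. Then $z_1+\dots+z_j\ge\Sigma/2$. Since $n\le2\sqrt H$, we also have $\kappa_j\ge\Sigma\sqrt H/(4n)\ge\Sigma/8$. Therefore $\Psi\ge K\ge\Sigma/8\ge L/40$. \hfill$\square$

\end{document}
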